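\documentclass{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\PROOF}{\noindent\textit{Proof: }}
\newcommand{\QEDB}{\hfill$\square$\bigbreak}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\title{\textbf{NSM Convergence to a 1-NN Regressor Can Be\\ Arbitrarily Non-Monotonic in Two or More Dimensions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
As its Lipschitz estimate is loosened, the Euclidean Nonlinear Set Membership (NSM) regressor converges in $\mathcal L^2$ to the nearest neighbor regressor. Maddalena and Jones proved that the convergence is monotonic for one input. We show that with $d\ge2$ inputs the discrepancy can follow, up to a scale factor and to any accuracy, every continuous non-negative curve that vanishes at infinity. For a suitable ground-truth, this also happens with high probability under uniform random sampling of a cube of large dimension. What remains of monotonicity is governed by the mesh ratio $\gamma$ of the samples. On a convex domain, and for estimates that exceed the best constant by a fixed factor larger than one, further loosening multiplies the discrepancy by at most $\mathcal O(\gamma)$. This order is attained for $d\ge4$. We attain $\gamma/\sqrt{\log\gamma}$ for $d=3$ and $\gamma^{2/3}$ for $d=2$.
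\end{abstract}

\section{Introduction}

Non-parametric models with deterministic error bounds are attractive in control because the bounds can be passed to a robust design. The Nonlinear Set Membership (NSM) method \cite{MN}, also known as Lipschitz interpolation \cite{Bel}, is one such model. Its behavior as data accumulate has been studied, for instance, in \cite{HRC}. It requires an upper estimate $L$ of the Lipschitz constant of the ground-truth, and users tend to choose $L$ generously.

Maddalena and Jones \cite{MJ} asked what this choice does to the model for a fixed dataset. They showed that the NSM regressor tends to the nearest neighbor (NN) regressor in $\mathcal L^2$ as $L\to\infty$, and that in the univariate case their distance $E(L)$ never increases. They also reported a bivariate experiment in which the computed distance was not monotonic. We know of no later result on this point. This raises a question: \textit{how much of the univariate monotonicity survives in higher dimensions?}

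Contributions: Without restrictions on the data, none of it does. In dimension $d\ge2$ and for any norm, a multiple of $E$ can approximate any continuous non-negative function that vanishes at infinity (Theorem~\ref{th:any}). The same holds with high probability for uniform random samples in a Euclidean cube of large dimension, with a ground-truth adapted to the sample size (Theorem~\ref{th:random}). We then prove a positive result in terms of the mesh ratio $\gamma$, the fill distance of the samples divided by their separation. On a convex Euclidean domain, $E(L')\le C\gamma E(L)$ whenever $L'\ge L$ and $L$ exceeds the best constant by a fixed factor larger than one (Theorem~\ref{th:upper}). The constant does not depend on the number of samples. This bound is optimal up to a constant for $d\ge4$, and up to $\sqrt{\log\gamma}$ for $d=3$ (Theorem~\ref{th:lower}). For $d=2$ we only locate the best exponent of $\gamma$ between $2/3$ and $1$.

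Statements that any curve is possible have precedents for GMRES \cite{GPS} and for generalization curves in linear regression \cite{CMBK}, where the mechanisms are different. Our upper bound borrows three ideas. Voronoi cells are analyzed along rays from their sites, as in \cite{Reem}. The creases of a function are measured by integrating its Laplacian, as is done for convex functions in \cite{CDM}. The last step is a good-$\lambda$ argument \cite{BG}.

\section{Preliminaries}

\textit{Notation}: The input norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the $\mathcal L^2$ norm on the domain $X$. We write $(z)_+=\max(z,0)$, $\vol$ for Lebesgue measure, and $dS$ for $(d-1)$-dimensional Hausdorff measure. The relation $A\lesssim B$ means $A\le CB$ for a constant $C$ whose dependence is stated in context.

\begin{assumption}
The domain $X\subset\mathbb R^d$ is compact with non-empty interior, and $d\ge2$.
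\end{assumption}

\noindent\textit{The dataset:} A dataset consists of $N\ge2$ distinct points $x_n\in X$ with real labels $y_n$. Put $\sigma_{nm}=\|x_n-x_m\|$, $r_n(x)=\|x-x_n\|$ and $r=\min_nr_n$. The best Lipschitz constant of the data and the mesh ratio are
\[
L^\star=\max_{n\ne m}\frac{|y_n-y_m|}{\sigma_{nm}},\qquad
\gamma=\frac hq,\quad\text{where } h=\max_Xr,\quad q=\min_{n\ne m}\sigma_{nm}.
\]
Every dataset is sampled from some $L^\star$-Lipschitz ground-truth \cite{McS}.
\bigbreak

\noindent\textit{The NN regressor:} We set $f_{\rm NN}(x)=y_p$, where $p=p(x)$ is the smallest index with $r_p(x)=r(x)$. The Voronoi cells are $\mathtt C^n=\{x\in X: r_n(x)=r(x)\}$.
\bigbreak

\noindent\textit{The NSM regressor:} For an estimate $L>0$, the ceiling, the floor and the regressor are
\[
\overline f=\min_n(y_n+Lr_n),\qquad \underline f=\max_n(y_n-Lr_n),\qquad f_{{\rm NSM},L}=\tfrac12(\overline f+\underline f).
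\]
Let $\overline{\mathtt C}^n$ and $\underline{\mathtt C}^n$ be the subsets of $X$ on which the index $n$ attains the minimum and the maximum, respectively.
\bigbreak

\noindent\textit{The discrepancy:} Let $e_L=f_{\rm NN}-f_{{\rm NSM},L}$ and $E(L)=\|e_L\|_2$. Then
\begin{equation}\label{eq:ab}
e_L=\frac{a_L-b_L}2,\qquad
a_L=\max_n\big[y_p-y_n-L(r_n-r)\big],\qquad
b_L=\max_m\big[y_m-y_p-L(r_m-r)\big].
\end{equation}
Both $a_L$ and $b_L$ are non-negative and non-increasing in $L$. Any increase of $E$ therefore comes from a loss of cancellation between them. The function $E$ is continuous, and for the Euclidean norm it tends to zero \cite{MJ}.

\section{Theoretical results}

\subsection{Main findings}

Our datasets consist of groups of samples. Seen from a typical query point, the group with label $0$ is the nearest, and the others lie at prescribed depths behind it.

\begin{definition}
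Take pairs $(c_j,\delta_j)$, $j=0,\dots,J$, with $J\ge1$, $c_0=\delta_0=0$, and $c_j\ne0$, $\delta_j>0$ for $j\ge1$. Their profile is
\[
\Phi(L)=\tfrac12\max_j(-c_j-L\delta_j)-\tfrac12\max_j(c_j-L\delta_j),\qquad L\ge0.
\]
We write $\bar c=\max_j|c_j|$, $\underline\delta=\min_{j\ge1}\delta_j$, $\Delta=1+\max_j\delta_j$ and $R_j=\Delta-\delta_j\in[1,\Delta]$.
\end{definition}

\begin{proposition}\label{pr:profile}
Every non-zero continuous function on $[0,\infty)$ that has finitely many affine pieces and vanishes for large $L$ is a profile. Hence profiles are uniformly dense among the continuous functions that vanish at infinity.
\end{proposition}

\PROOF
Write the function as $\sum_i\alpha_i(L_i-L)_+$ with $L_i>0$. Separating the terms by sign expresses it as $(A-B)/2$, where $A$ and $B$ are convex, piecewise affine and eventually zero. Each of them is the maximum of $0$ and finitely many functions $c-L\delta$ with $c,\delta>0$. Take the pairs $(-c,\delta)$ for $A$ and the pairs $(c,\delta)$ for $B$.
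\QEDB

\begin{proposition}\label{pr:layers}
Let $t,\beta>0$, and let the samples form groups $G_0,\dots,G_J$, with label $tc_j$ on $G_j$. Put
\[
\omega(x)=\sup_{L>0}\,\big|e_L(x)/t-\Phi(\beta L)\big|.
\]
Then $\omega(x)\le2\bar c$. If, for some real $\hat r$ and some $\eta\ge0$,
\begin{equation}\label{eq:layers}
\big|\dist(x,G_j)-\hat r-t\beta\delta_j\big|\le t\eta\qquad\text{for all }j,
\end{equation}
then $\omega(x)\le8\bar c\,\eta/(\beta\underline\delta)$.
\end{proposition}

\PROOF
By \eqref{eq:ab}, $|e_L|\le t\bar c$, and also $|\Phi|\le\bar c$. This proves the first bound, and the second when $4\eta\ge\beta\underline\delta$. Otherwise, $G_0$ is closer to $x$ than every other group by at least $t\beta\underline\delta/2$, so $f_{\rm NN}(x)=0$. For $L\ge2\bar c/(\beta\underline\delta)$, both $e_L(x)$ and $\Phi(\beta L)$ vanish. For smaller $L$, note that $e_L(x)/t$ is obtained from $\Phi(\beta L)$ by replacing each $\beta\delta_j$ with $(\dist(x,G_j)-\hat r)/t$. The difference is thus at most $L\eta\le2\bar c\eta/(\beta\underline\delta)$.
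\QEDB

The groups must be within $\mathcal O(t)$ of each other in depth, while their labels differ by order $t$. This appears to conflict with a small Lipschitz constant. A second dimension resolves the conflict, because the groups can be interleaved sideways at a negligible cost in distance.

\begin{theorem}\label{th:any}
Let $\|\cdot\|$ be any norm, let $\ell,\epsilon>0$, and let $\varphi:[\ell,\infty)\to\mathbb R$ be continuous with limit $0$ at infinity. There are a dataset in $X$ with $L^\star\le\ell$ and a number $t>0$ such that
\begin{equation}\label{eq:any}
\Big\|\sup_{L\ge\ell}\big|e_L/t-\varphi(L)\big|\Big\|_2\le\epsilon .
\end{equation}
In particular, $\big|E(L)/t-\vol(X)^{1/2}|\varphi(L)|\big|\le\epsilon$ for all $L\ge\ell$.
\end{theorem}

\PROOF
By Proposition~\ref{pr:profile} we may assume that $\varphi$ is a profile $\Phi$. After a translation, $X$ contains a ball of radius $2\rho$ about the origin. Let $\Sigma=\{v:\|v\|=\rho\}$ and $M=2\Delta+2\bar c/\ell$.

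For small $t$, choose a maximal $(2J+1)Mt$-separated subset of $\Sigma$. Since $d\ge2$, the sphere $\Sigma$ is connected. For each chosen $v$ and each $j=0,\dots,J$, we can therefore pick $v_j\in\Sigma$ with $\|v_j-v\|=jMt$. All the resulting points are at mutual distance at least $Mt$. Let $G_j$ consist of the points
\[
(1\pm tR_j/\rho)\,v_j ,
\]
with label $tc_j$. Samples in different groups are at distance at least $(M-2\Delta)t=2\bar ct/\ell$, so $L^\star\le\ell$.

Fix $x$ with $\|x\|\notin\{0,\rho\}$ at which the norm is differentiable, with gradient $g$. Almost every $x$ qualifies. Put $v^*=\rho x/\|x\|$, and let $\varsigma$ be the sign of $\|x\|-\rho$. The triangle inequality gives
\[
\dist(x,G_j)\ge\big|\|x\|-\rho\big|-tR_j .
\]
By maximality, some $v_j$ satisfies $\|v_j-v^*\|=\mathcal O(t)$. The norm has gradient $g$ at $v^*$ and $\|v_j\|=\|v^*\|$. Hence $g\cdot(v_j-v^*)=o(t)$ and $g\cdot v_j=\rho+o(t)$. At $x-v^*$ the norm has gradient $\varsigma g$, so
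\[
\big\|x-(1+\varsigma tR_j/\rho)v_j\big\|=\big|\|x\|-\rho\big|-tR_j+o(t).
\]
Thus \eqref{eq:layers} holds with $\beta=1$, $\hat r=|\|x\|-\rho|-t\Delta$ and $\eta=o(1)$ as $t\to0$. By Proposition~\ref{pr:layers} and dominated convergence, $\|\omega\|_2\to0$.
\QEDB

For the Euclidean norm, this identifies the uniform closure of the positive multiples of discrepancy curves on $[\ell,\infty)$, over datasets with $L^\star\le\ell$. It consists of all non-negative continuous functions that vanish at infinity.

The sample locations above were designed. In high dimensions this is unnecessary, because making a group rarer places it at a greater depth.

\begin{theorem}\label{th:random}
Let $\ell,\epsilon,\varphi$ be as in Theorem~\ref{th:any}, and let $X=[0,1]^d$ with the Euclidean norm. For every sufficiently large $d$, and then every sufficiently large $N$, there are $t>0$ and an $\ell$-Lipschitz function $f$ of the first coordinate with the following property. If $x_1,\dots,x_N$ are independent and uniform in $X$ and $y_n=f(x_n)$, then \eqref{eq:any} holds with probability at least $1-\epsilon$.
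\end{theorem}

\PROOF
Again assume $\varphi=\Phi$. Fix $\eta\in(0,1)$ and a large $k>0$. Let $\rho$ be the radius of a ball of volume $1/N$, and put
\[
t=k\rho/d,\qquad T=\rho d^{-3/4},\qquad \delta_*=2+\bar c/\ell .
\]
Let $\pi_j=e^{-k\delta_j}$ for $j\in\{1,\dots,J,*\}$. Let $\pi_0$ be one minus their sum, so that $\pi_0\ge1/2$ for large $k$.

Divide a period of length $T$ into intervals of lengths $\pi_0T,\dots,\pi_JT$, each followed by a gap of length $\pi_*T/(J+1)$. Let $f$ be continuous and $T$-periodic, equal to $tc_j$ on the $j$-th interval and affine on the gaps. Its slope is at most $2\bar c(J+1)k\,e^{k\delta_*}d^{-1/4}$, which is below $\ell$ for large $d$. The samples form groups $G_0,\dots,G_J$, together with the group $G_*$ of those that fall in the gaps.

Let $x$ be at distance at least $2\rho$ from $\partial X$, and let $-1\le u\le\Delta+\delta_*$. For large $d$, the ball about $x$ of radius $\rho+tu$ lies in $X$ and has volume $(1+ku/d)^d/N$. The first coordinate of a uniform point of this ball has a unimodal density $g$ with $\max g=\mathcal O(\sqrt d/\rho)$. Comparing a Riemann sum with its integral gives, for every $z$,
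\[
\Big|T\sum_{i\in\mathbb Z}g(z+iT)-1\Big|\le2T\max g=\mathcal O(d^{-1/4}).
\]
The expected number of points of $G_j$ in the ball is therefore $\pi_j(1+ku/d)^d(1+\mathcal O(d^{-1/4}))$. For large $d$, uniformly in $N$, this lies between $\frac14e^{k(u-\delta_j)}$ and $2e^{k(u-\delta_j)}$.

Apply Markov's inequality at $u=\delta_j-\eta$, and bound the probability that the ball contains no point of $G_j$ at $u=\delta_j+\eta$. Outside an event of probability at most
\[
P=(J+2)\big(2e^{-k\eta}+\exp(-e^{k\eta}/4)\big),
\]
we obtain \eqref{eq:layers} with $\beta=1$ and $\hat r=\rho$ for all groups, including $G_*$. In that case $G_*$ is farther from $x$ than $G_0$ by more than $t\bar c/\ell$. It can then be deleted without changing $e_L(x)$ for any $L\ge\ell$, and Proposition~\ref{pr:layers} applies.

In all cases $|e_L/t-\Phi(L)|\le2\bar c$, and the excluded points $x$ have volume at most $4d\rho$. Hence the square of the left side of \eqref{eq:any} has expectation at most
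\[
(8\bar c\eta/\underline\delta)^2+4\bar c^2(P+4d\rho).
\]
Choosing $\eta$, $k$, $d$ and $N$ in this order makes this less than $\epsilon^3$. Markov's inequality concludes the proof.
\QEDB

\subsection{Additional analysis}

We now determine how the geometry of the samples limits an increase of $E$.

\begin{assumption}\label{as:convex}
In this subsection $X$ is convex, the norm is Euclidean, and $\kappa>1$ is fixed.
\end{assumption}

In Propositions~\ref{pr:geom}--\ref{pr:slab} we take $L=1$ and $L^\star\le1/\kappa$. Implicit constants depend only on $X$ and $\kappa$. Define
\[
s_{nm}=y_m-y_n-(r_n-r)-(r_m-r),\qquad s=\max_{n,m}s_{nm}=a_1+b_1 .
\]
The function $s$ is non-negative and $4$-Lipschitz, and it equals $s_{nm}$ on $\overline{\mathtt C}^n\cap\underline{\mathtt C}^m$. By \eqref{eq:ab},
\begin{equation}\label{eq:major}
|e_{L'}|\le s/2\qquad\text{for all }L'\ge1 .
\end{equation}
Our aim is to prove $\|s\|_2\lesssim\gamma\|e_1\|_2$. Where $s$ is large, $e_1$ has a definite slope on each of its smooth pieces. It can then stay small only if the pieces are thin, and we rule this out by bounding the area of their boundaries.

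Let $u_n=\nabla r_n$ be the unit vector pointing away from $x_n$. The law of cosines gives
\begin{equation}\label{eq:cos}
\|u_n-u_m\|^2=\frac{\sigma_{nm}^2-(r_n-r_m)^2}{r_nr_m}\le\frac{\sigma_{nm}^2}{r^2}.
\end{equation}

\begin{proposition}\label{pr:geom}
At any point where $s_{nm}>0$, we have $n\ne m$, $r>0$, and
\[
s_{nm}\le\sigma_{nm}\le r_n+r_m\lesssim r,\qquad \|u_n-u_m\|\gtrsim\sigma_{nm}/r .
\]
\end{proposition}

\PROOF
We have $s_{nm}+(r_n-r)+(r_m-r)=y_m-y_n\le\sigma_{nm}/\kappa\le(r_n+r_m)/\kappa$. It follows that $s_{nm}\le\sigma_{nm}$, that $(1-1/\kappa)(r_n+r_m)<2r$, and that $|r_n-r_m|\le\sigma_{nm}/\kappa$. Now apply \eqref{eq:cos}.
\QEDB

Fix $\lambda>0$ and put $\Omega=\{x\in X:s(x)\ge\lambda/4\}$. By Proposition~\ref{pr:geom}, $\lambda\lesssim r\le h$ on $\Omega$. Define the weights
\[
w_{nm}=r/\sigma_{nm}\ \text{ where }s_{nm}\ge\lambda/2,\qquad w_{nm}=0\ \text{ elsewhere}.
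\]
Let $\chi$ be the continuous function that is $0$ on $(-\infty,\lambda/4]$, $1$ on $[\lambda/2,\infty)$, and affine in between. Let $\Gamma$ be the set of points that lie in two or more Voronoi cells. Let $\overline\Gamma_n$ be the part of $\overline{\mathtt C}^n$ that lies in another ceiling cell, and define $\underline\Gamma_m$ likewise for the floor.

Every cell below is the intersection of $X$ with a semialgebraic set, and so has finite perimeter. We use the Gauss--Green formula for Lipschitz fields on such sets, with boundary integrals taken over the reduced boundary $\partial^*$ \cite{EG}.

\begin{proposition}\label{pr:facets}
Each of the quantities
\[
\sum_n\int_{\overline\Gamma_n}\max_mw_{nm}\,dS,\qquad
\sum_m\int_{\underline\Gamma_m}\max_nw_{nm}\,dS,\qquad
\int_\Gamma\max_{n,m}w_{nm}\,dS
\]
is $\lesssim\gamma\vol(\Omega)/\lambda$.
\end{proposition}

\PROOF
\textit{Case 1: ceiling and floor facets.} Let $\xi\in\overline\Gamma_n$, let $m$ maximize $w_{nm}(\xi)$, and suppose that this weight is positive. Let $i\ne n$ be another index attaining the ceiling at $\xi$. Then $s_{im}(\xi)=s_{nm}(\xi)>0$, so $r_n,r_i\lesssim r$ at $\xi$. Also $|r_n-r_i|=|y_n-y_i|\le\sigma_{ni}/\kappa$ there. By \eqref{eq:cos}, $\|u_n-u_i\|\gtrsim q/h$. The surface $y_n+r_n=y_i+r_i$ is thus smooth at $\xi$, and its unit normal $\nu=(u_n-u_i)/\|u_n-u_i\|$ satisfies
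\[
u_n\cdot\nu=\tfrac12\|u_n-u_i\|\gtrsim1/\gamma .
\]
Along the ray from $x_n$ through $\xi$, every difference $r_n-r_j$ is non-decreasing, and $r_n-r_i$ has positive derivative at $\xi$. Hence the ray meets $\overline{\mathtt C}^n$ exactly in $[x_n,\xi]$. In particular, different points $\xi$ lie on different rays.

Consider the last portion of $[x_n,\xi]$, of length $\Lambda=\lambda w_{nm}(\xi)/8$. Since $\sigma_{nm}\ge\lambda/2$, we have $\Lambda\le r(\xi)/4$, so $r\ge r(\xi)/2$ on this portion. Moving from $\xi$ towards $x_n$, the derivative of $s_{nm}$ is almost everywhere at least
\[
-2+1+u_n\cdot u_m=-\tfrac12\|u_n-u_m\|^2\ge-\|u_n-u_m\|\ge-2\sigma_{nm}/r(\xi).
\]
So $s_{nm}$ drops by at most $\lambda/4$, and the whole portion lies in $\Omega\cap\overline{\mathtt C}^n$.

Radial projection from $x_n$ to the unit sphere has Jacobian $(u_n\cdot\nu)r_n^{1-d}$ on the surface. Measuring the union of these portions in polar coordinates therefore gives
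\[
\vol(\Omega\cap\overline{\mathtt C}^n)\ge2^{1-d}\int(u_n\cdot\nu)\Lambda\,dS\gtrsim\frac\lambda\gamma\int_{\overline\Gamma_n}\max_mw_{nm}\,dS .
\]
Ceiling cells overlap only in null sets, so summing over $n$ gives the first bound. Negating the labels gives the second.

\textit{Case 2: Voronoi facets.} For $\mu>0$, define
\[
W=\min_{\sigma_{nm}\le\mu}\tfrac12(y_n-y_m+r_n+r_m),\qquad
s^\mu=2(r-W)=\max_{\sigma_{nm}\le\mu}s_{nm}\le s ,
\]
where pairs with $n=m$ are allowed. Let $g=r^2\chi(s^\mu)$. It vanishes outside $\Omega$, and the factor $r^2$ makes every field $gu_n$ Lipschitz.

Apply Gauss--Green to $gu_p$ on each cell $\mathtt C^p$ and sum, using $\operatorname{div}u_p=(d-1)/r_p$. The facet between $\mathtt C^p$ and $\mathtt C^i$ contributes $g\sigma_{pi}/r\ge gq/r$ per unit area. The contribution of $\partial X$ is non-negative, because $X$ is convex and contains the samples. Thus
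\begin{equation}\label{eq:flux1}
q\int_\Gamma\frac gr\,dS\le\int_X\Big(\nabla g\cdot\nabla r+(d-1)\frac gr\Big)dx .
\end{equation}

Do the same with $g\nabla W$ on the cells where each function in the minimum defining $W$ is active. Identical functions are counted once, and distinct ones agree only on a null set by analyticity. On each cell, $\nabla W=(u_n+u_m)/2$ has divergence at most $(d-1)/r$. The interfaces contribute non-negatively because $W$ is a minimum, and so does $\partial X$. Thus
\begin{equation}\label{eq:flux2}
0\le\int_X\Big(\nabla g\cdot\nabla W+(d-1)\frac gr\Big)dx .
\end{equation}

Adding \eqref{eq:flux1} and \eqref{eq:flux2} produces a cancellation. Indeed, by \eqref{eq:cos}, almost everywhere
\[
\nabla s^\mu\cdot\nabla(r+W)=2\big(1-\|\nabla W\|^2\big)=\tfrac12\|u_n-u_m\|^2\le\frac{\mu^2}{2r^2},
\]
where $(n,m)$ is the active pair. Since $0\le\chi'\le4/\lambda$, we get $\nabla g\cdot\nabla(r+W)\le4r+2\mu^2/\lambda$ on $\Omega$. Hence
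\begin{equation}\label{eq:flux3}
\int_\Gamma r\,\chi(s^\mu)\,dS\lesssim\frac1q\Big(h+\frac{\mu^2}\lambda\Big)\vol(\Omega).
\end{equation}

Suppose $w_{nm}(x)>0$, and let $\mu$ be the integer power of two with $\mu/2<\sigma_{nm}\le\mu$. Then $w_{nm}(x)\le2r\chi(s^\mu)/\mu$. Moreover $\lambda/2\le\mu\lesssim h$ by Proposition~\ref{pr:geom}. Summing \eqref{eq:flux3} over the powers of two in this range gives
\[
\int_\Gamma\max_{n,m}w_{nm}\,dS\lesssim\frac{\vol(\Omega)}q\sum_\mu\Big(\frac h\mu+\frac\mu\lambda\Big)\lesssim\frac h{q\lambda}\vol(\Omega),
\]
since both sums are geometric.
\QEDB

\begin{proposition}\label{pr:slab}
There is $C_1=C_1(X,\kappa)$ such that, for all $\lambda,\tau>0$,
\[
\vol\{s\ge\lambda,\ |e_1|<\tau\}\le C_1\frac{\gamma\tau}\lambda\vol\{s\ge\lambda/4\}.
\]
\end{proposition}

\PROOF
We may assume $\Omega\ne\emptyset$. Let $\psi=\chi(s/2)$. It is $(8/\lambda)$-Lipschitz, it vanishes where $s\le\lambda/2$, and it equals $1$ where $s\ge\lambda$.

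The sets $Q=\overline{\mathtt C}^n\cap\underline{\mathtt C}^m\cap\mathtt C^p$ with $n\ne m$ cover $\{s>0\}$ and overlap only in null sets. Fix one of them. Almost everywhere on $Q$, the function $-e_1$ equals
\[
F=\tfrac12(y_n+y_m+r_n-r_m)-y_p .
\]
Let $v=(x_m-x_n)/\sigma_{nm}$, a constant unit vector. Since $x_m-x_n=r_nu_n-r_mu_m$, Proposition~\ref{pr:geom} gives
\[
v\cdot\nabla F=\frac{(r_n+r_m)\|u_n-u_m\|^2}{4\sigma_{nm}}\gtrsim\frac{\sigma_{nm}}r\qquad\text{on }Q\cap\{\psi>0\}.
\]
Let $F_\tau=\max(-\tau,\min(F,\tau))$. Gauss--Green applied to $\psi rF_\tau v/\sigma_{nm}$ yields
\begin{align*}
\vol\big(Q\cap\{s\ge\lambda,\ |e_1|<\tau\}\big)
&\lesssim\int_Q\frac{\psi r}{\sigma_{nm}}\,v\cdot\nabla F_\tau\,dx\\
&\le\tau\int_{\partial^*Q}\frac{\psi r}{\sigma_{nm}}\,dS+\frac\tau q\int_Q\|\nabla(\psi r)\|\,dx .
\end{align*}
We sum over $Q$. The gradient of $\psi r$ vanishes outside $\Omega$ and has norm $\lesssim h/\lambda$ on $\Omega$. The volume terms thus add up to $\lesssim\tau\gamma\vol(\Omega)/\lambda$.

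On $Q$ we have $\psi r/\sigma_{nm}\le\min(w_{nm},\gamma\psi)$, and $\partial^*Q\subset\overline\Gamma_n\cup\underline\Gamma_m\cup\Gamma\cup\partial X$. A point belongs to at most two of the sets $\partial^*Q$, since each such $Q$ has density $1/2$ there. Proposition~\ref{pr:facets} therefore bounds the boundary terms away from $\partial X$. On $\partial X$, the trace inequality for the convex body $X$ \cite{EG} gives
\[
\int_{\partial X}\psi\,dS\lesssim\int_X(\psi+\|\nabla\psi\|)\,dx\lesssim\vol(\Omega)/\lambda ,
\]
where we used $\lambda\lesssim h\le\operatorname{diam}X$. The boundary terms thus also add up to $\lesssim\tau\gamma\vol(\Omega)/\lambda$.
\QEDB

\begin{theorem}\label{th:upper}
Under Assumption~\ref{as:convex}, there is $C=C(X,\kappa)$ such that every dataset with mesh ratio $\gamma$ satisfies
\[
E(L')\le C\gamma\,E(L)\qquad\text{whenever }L'\ge L\ge\kappa L^\star,\ L>0 .
\]
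\end{theorem}

\PROOF
Dividing the labels and both estimates by $L$, we may assume $L=1$. Put $K=32C_1\gamma$ and apply Proposition~\ref{pr:slab} with $\tau=\lambda/K$. This gives
\[
\vol\{s\ge\lambda\}\le\vol\{K|e_1|\ge\lambda\}+\tfrac1{32}\vol\{4s\ge\lambda\}.
\]
Integrating against $2\lambda\,d\lambda$ yields $\|s\|_2^2\le K^2\|e_1\|_2^2+\frac12\|s\|_2^2$. As $s$ is bounded, it follows that $\|s\|_2\le\sqrt2KE(1)$. Now use \eqref{eq:major}.
\QEDB

To match this bound, we arrange the groups around a circle instead of a sphere. This reduces the volume of the region near the samples, where the cancellation fails.

\begin{theorem}\label{th:lower}
Under Assumption~\ref{as:convex}, fix any $L'>L>0$. There is $c>0$ such that, for every sufficiently large $\gamma$, some dataset with mesh ratio at most $\gamma$ and $\kappa L^\star\le L$ satisfies $E(L')>0$ and
\[
E(L')\ge c\,\Theta_d(\gamma)\,E(L),\qquad
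\Theta_d(\gamma)=\begin{cases}\gamma^{2/3},&d=2,\\ \gamma/\sqrt{\log\gamma},&d=3,\\ \gamma,&d\ge4.\end{cases}
\]
\end{theorem}

\PROOF
Constants may now depend on $X$, $\kappa$, $L$ and $L'$. Choose a profile with $\Phi=0$ on $[0,L]$ and $\Phi(L')=1$. After a translation, $X$ contains a ball of radius $2\rho_0$ about the origin. Put $t=\operatorname{diam}(X)/\gamma$. Let $\rho=t^{1/3}$ if $d=2$, and $\rho=\rho_0$ otherwise. Use the cylindrical coordinates
\[
x=(\varrho\cos\theta,\varrho\sin\theta,x'),\qquad z=(\varrho-\rho,x')\in\mathbb R^{d-1}.
\]
Let $M=(J+1)\max(1,\kappa\bar c/L)$ and $k=\lfloor\rho/(Mt)\rfloor$. The group $G_j$, with label $tc_j$, consists of all points for which
\[
\theta\in\frac{2\pi}k\Big(\mathbb Z+\frac j{J+1}\Big)
\]
and $z$ is one of the $2(d-1)$ points of norm $tR_j$ on the coordinate axes.

For small $t$, all samples lie in $X$ and have $\rho/2\le\varrho\le2\rho$. Two samples whose angles differ by $\alpha\in(0,\pi]$ are at distance at least $\rho\alpha/\pi\ge2Mt/(J+1)$. Two samples with the same angle belong to the same group and are at distance at least $t$. Hence $L^\star\le L/\kappa$ and $q\ge t$, so the mesh ratio is at most $\gamma$.

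Let $x\in X$ have $\|z\|\ge2\Delta t$. For a sample with coordinates $\varrho_n,z_n$ and angular difference $\alpha$ from $x$,
\[
r_n^2=\|z-z_n\|^2+4\varrho\varrho_n\sin^2(\alpha/2),\qquad
\|z-z_n\|=\|z\|-\frac{z\cdot z_n}{\|z\|}+\mathcal O\Big(\frac{t^2}{\|z\|}\Big).
\]
In each group, every admissible $z_n$ occurs with some $\alpha\le\pi/k\lesssim t/\rho$. Also $\varrho\le\rho+\|z\|$ and $\|z-z_n\|\ge\|z\|/2$. Therefore
\[
\dist(x,G_j)=\|z\|-t\beta R_j+\mathcal O\Big(\frac{t^2}{\|z\|}+\frac{t^2}\rho\Big),\qquad
\beta=\beta(x)=\frac{\max_i|z_i|}{\|z\|}\in[d^{-1/2},1].
\]
Proposition~\ref{pr:layers}, with this $\beta$ and $\hat r=\|z\|-t\beta\Delta$, gives $\omega\lesssim\min(1,t/\|z\|)+t/\rho$. The same bound holds for $0<\|z\|<2\Delta t$, because $\omega\le2\bar c$. Since $dx=\varrho\,d\theta\,dz$,
\[
\|\omega\|_2^2\lesssim\frac{t^2}{\rho^2}+\int_{\|z\|\lesssim1}\min\Big(1,\frac{t^2}{\|z\|^2}\Big)(\rho+\|z\|)\,dz
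\lesssim\begin{cases}t^{4/3},&d=2,\\ t^2\log(1/t),&d=3,\\ t^2,&d\ge4.\end{cases}
\]
Thus $\|\omega\|_2\lesssim1/\Theta_d(\gamma)$. As $\Phi(\beta L)=0$, we obtain $E(L)\lesssim t/\Theta_d(\gamma)$.

On the other hand, $E(L')\ge t\big(\|\Phi(\beta L')\|_2-\|\omega\|_2\big)$, and $\|\Phi(\beta L')\|_2$ is a positive constant. Indeed, for $d=2$ we have $\beta=1$ almost everywhere. For $d\ge3$, the function $\beta$ does not depend on $t$, and it is continuous and equal to $1$ at the points with $x'=0$ and $z\ne0$. Hence $E(L')\gtrsim t$ for large $\gamma$.
\QEDB

\section{Discussion}

A small discrepancy at one estimate does not certify a comparably small discrepancy at looser ones. By \eqref{eq:ab}, a valid certificate is
\[
\tfrac12\|a_L+b_L\|_2=\big\|Lr-\tfrac12(\overline f-\underline f)\big\|_2 .
\]
It involves only the distance to the data and the width of the NSM error bounds, and it dominates $E(L')$ for all $L'\ge L$. Under the hypotheses of Theorem~\ref{th:upper}, the proof shows that it exceeds $E(L)$ by a factor of at most $\mathcal O(\gamma)$. In particular, on a fixed convex domain, quasi-uniform designs retain monotonicity up to a constant for $L\ge\kappa L^\star$, however many samples they contain.

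The examples concern the shape of $E$ rather than its absolute size, since both the labels and the discrepancy carry the small factor $t$. Their ground-truths are constructed for the purpose. We make no claim about the distance of either regressor from the ground-truth. The exact worst-case growth in $\gamma$ for $d=2$ and $d=3$ remains open, as does the behavior of $C(X,\kappa)$ when $\kappa\to1$.

\section{Numerical example}

With two samples, $E$ is non-increasing, because at each point one of $a_L$ and $b_L$ vanishes for all $L$. Three samples already allow an unbounded increase, and the example can be evaluated by hand. Take $X=[0,1]^2$ with the Euclidean norm and $0<\epsilon\le1/28$, and let
\[
x_1=(\epsilon^2,2\epsilon^3),\quad x_2=(0,\epsilon^3),\quad x_3=(14\epsilon^3,0),\qquad
(y_1,y_2,y_3)=(0,-6\epsilon^3,8\epsilon^3).
\]
Comparing first coordinates shows that $L^\star\le1$.

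Write $x=(\epsilon\xi,\zeta)$ with $\xi,\zeta>0$ fixed. For $n=2,3$,
\[
r_n^2-r_1^2=2\epsilon^3\big(\xi+(n-1)\zeta\big)+\mathcal O(\epsilon^4),
\]
so $(r_n-r_1)/\epsilon^3\to\xi/\zeta+n-1$ as $\epsilon\to0$. With $A=(6-L)_+$ and $B=(8-2L)_+$, equation \eqref{eq:ab} gives
\[
e_L/\epsilon^3\to\tfrac12\big[(A-L\xi/\zeta)_+-(B-L\xi/\zeta)_+\big].
\]
Throughout $X$ we have $r_n^2-r_1^2\ge\epsilon^3(\xi-1)$ and $r_n+r_1\le3$. Hence $e_L=0$ when $\xi\ge25$ and $L\ge1$. Since also $|e_L|\le7\epsilon^3$, dominated convergence yields, for $L\ge1$,
\[
\lim_{\epsilon\to0}\frac{E(L)^2}{\epsilon^7}=\frac1{8L}\Big[(A-B)^2\min(A,B)+\frac{|A-B|^3}3\Big].
\]
The values at integer estimates are
\[
\begin{array}{c|cccccc}
L&1&2&3&4&5&6\\\hline
\lim E(L)^2/\epsilon^7&2/3&0&7/72&1/12&1/120&0
\end{array}
\]
Thus $E(4)/E(2)\to\infty$, and the mesh ratio in Theorem~\ref{th:upper} cannot be replaced by any function of $N$.

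\section{Conclusion}

In two or more dimensions, the discrepancy between the NSM and NN regressors can approximate any continuous non-negative curve that vanishes at infinity, up to scale. On convex Euclidean domains, and for estimates a fixed factor above the best constant, its relative increase is at most linear in the mesh ratio. The linear order is exact for $d\ge4$, and its exponent is exact for $d=3$.

\end{document}
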